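# The codimension at which an arbitrary mesh traps a random subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon proved that a random subspace misses a subset $S$ of the unit sphere of $\mathbb R^n$ once its codimension exceeds the squared Gaussian width of $S$. Stojnic proved a converse under a strong duality assumption. We remove that assumption. To every compact $S$ we attach a deterministic number $d(S)$, and we show that the subspace meets $S$ below codimension $d(S)-o(n)$ and misses it above $d(S)+o(n)$, uniformly in $S$. The intersections are exact, and $S$ needs no convexity, smoothness or product structure.

**Index Terms:** Random subspaces; escape through a mesh; Gaussian width; Frostman measures.

## 1 Introduction

Many questions about an under-determined linear system ask whether its null space contains a vector from a given compact set $S\subset S^{n-1}$. For $\ell_1$-recovery of a fixed vector, $S$ is a section of a convex cone. For non-convex recovery methods it usually is not.

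Let $A$ be an $m\times n$ matrix of independent standard normals, and let $Y=\ker A$. For nonempty $S$ put
$$p_m=P(Y\cap S\neq\emptyset),\qquad m_*=\max\{m:p_m\ge 1/2\}.$$
We work in the linear regime, so the goal is to find $m_*$ up to $o(n)$.

Gordon [10] bounded $m_*$ from above using the width $w(S)=E\max_{x\in S}\langle g,x\rangle$, where $g$ is standard normal. Stojnic [19] showed that this bound is tight under strong duality. For convex cones, Amelunxen, Lotz, McCoy and Tropp [1] located the transition within $O(\sqrt n)$, and its Gaussian shape was established in [9, 12].

Without convexity, the width can be wrong by order $n$. A fine finite net of the sphere has $w^2\approx n$, yet a random hyperplane misses it. Stojnic developed lifted versions of Gordon's comparison for non-convex problems [20], and variational formulas for perceptron free energies appear in [6, 16]. These results concern optimal values and free energies. Knowing $\min_S|Ax|$ up to $o(\sqrt n)$ does not decide whether it is zero, as the same net shows. Classical potential theory [14] does treat exact intersections, but it only gives positive probability, which may be exponentially small.

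We prove that
$$\sup_S|m_*(S)-d(S)|=o(n),$$
where the supremum is over all nonempty compact sets and $d(S)$ is defined at the start of Section 3. To our knowledge, the threshold has not been identified in this generality before.

Several ideas are borrowed.

- The control representation of Parisi functionals is due to Auffinger and Chen [2], and its martingale form to Mourrat [15].
- The convex class of profiles that we use occurs in Montanari and Zhou [13].
- Log-concavity of the field given a Gibbs sample is used by Ho [11] and by Boursier and Mourrat [5].
- The principle that excess dimension makes projected measures smooth is that of Peres and Schlag [18].

The passage to exact intersections rests on Lemma 1, which controls all scales at once, and on Lemma 5, a Wiener chaos argument.

Section 2 recalls the results we need. Section 3 builds up to the main result, Theorem 3. Section 4 treats examples, and Section 5 concludes.

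## 2 Key theorems

The following two theorems are the ones we extend.

**Theorem 1** (Gordon [10]). *If $w(S)<\sqrt m-1/(4\sqrt m)$, then*
$$p_m\le 3.5\exp\big(-(\sqrt m-1/(4\sqrt m)-w(S))^2/18\big).$$

**Theorem 2** (Stojnic [19]). *Let $S=\{x\in S^{n-1}:f(x)\le0\}$, and let $m$ be proportional to $n$. Assume that $\max_S\langle g,x\rangle$ concentrates, and that exchanging the operations in $\min_{|x|=1}\max_\nu(f(x)+\nu^TAx)$ preserves its sign. If $w(S)\ge(1+\epsilon_1)\sqrt m+\epsilon_2\sqrt n$ for fixed $\epsilon_1,\epsilon_2>0$, then $p_m\to1$.*

Besides Itô calculus and elementary Gaussian analysis, we use five known facts. Here $\gamma$ is standard Gaussian measure and $\Phi$ is the normal distribution function.

**(T1) Concentration** [3]. Let $d\nu\propto e^{-\mathcal V}d\gamma$, with $\mathcal V$ convex and $a$-Lipschitz. If $U$ is $b$-Lipschitz, then
$$\log E_\nu e^U\le E_\nu U+b^2/2,\qquad |E_\nu U-E_\gamma U|\le ab.$$
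The second bound combines the transportation and logarithmic Sobolev inequalities.

**(T2) Hypercontractivity** [3]. A sum $Q$ of Wiener chaoses of orders at most $N$ satisfies $\|Q\|_4\le3^{N/2}\|Q\|_2$. By Hölder's inequality, $\|Q\|_2\le3^N\|Q\|_1$.

**(T3) Borell's inequality** [4]. Let $\gamma(E)=\Phi(a)$, and let the standard normal vectors $g,g'$ have correlation $\cos\vartheta$, where $0\le\vartheta\le\pi/2$. Then $P(g\in E,\,g'\notin E)$ is at least its value for a half-space, which is $\frac1{2\pi}\int_0^\vartheta e^{-a^2/(1+\cos u)}du$.

**(T4) Filtering** [7]. Suppose a bounded vector $X$ is observed through $dO=b(q)X\,dq+d\widetilde W$, with independent Brownian noise. Let $X_q$ be its conditional mean. Then $dW=dO-bX_q\,dq$ defines a Brownian motion in the observation filtration. The mutual information between $X$ and the observations grows at rate $\frac12b^2E|X-X_q|^2$.

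**(T5) Ruelle cascades** [17]. Let $0=\zeta_0<\zeta_1<\dots<\zeta_{k+1}=\beta$. Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the cascade weights with parameters $\zeta_j/\beta$. Attach independent standard normal vectors to the non-root vertices of the tree, and write $g^\alpha$ for those on the path to $\alpha$. Given $V_k(g_1,\dots,g_k)$ with $Ee^{\beta V_k}<\infty$, define $V_{j-1}=\zeta_j^{-1}\log E_{g_j}e^{\zeta_jV_j}$. Then
$$\beta V_0=E\log\sum_\alpha v_\alpha e^{\beta V_k(g^\alpha)}.$$

Suppose further that $e^{\beta V_k}=\int e^{\beta\mathcal E(x,g)}d\mu(x)$, with $\mathcal E$ bilinear and $\mu$ a finite measure on the sphere. Give $(g,X)$ the probability law
$$\exp\Big(\beta\mathcal E(x,g)-\sum_{j=0}^k(\zeta_{j+1}-\zeta_j)V_j\Big)\,d\gamma(g)\,d\mu(x).\tag{1}$$
Sample pairs $(\alpha^i,x^i)$ independently with weights $v_\alpha e^{\beta\mathcal E(x,g^\alpha)}d\mu(x)$, and average over all randomness. Then:

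- The array of branching depths $\alpha^i\wedge\alpha^{i'}$ has the same law as for $\mathcal E=0$.
- $P(\alpha^1\wedge\alpha^2=j)=(\zeta_{j+1}-\zeta_j)/\beta$.
- Given this event, $x^1,x^2$ are distributed as two copies of $X$ under (1) that are conditionally independent given $g_1,\dots,g_j$.

## 3 Revisiting the trapped in a mesh theorem

A *profile* is a function $\varphi=1/\lambda$ on $[0,1]$, where $\lambda$ is concave, nonincreasing and Lipschitz, with $\lambda(1)=1$. Put $\zeta=-\lambda'=\varphi'/\varphi^2$. Let $\mathcal P_\beta$ be the set of profiles with $\zeta\le\beta$. These satisfy $(1+\beta)^{-1}\le\varphi\le1$. Integrals in $q$ are over $[0,1]$ unless limits are shown.

Let $W$ be an $n$-dimensional Brownian motion in a filtration $(\mathcal F_q)$. For a random unit vector $X$, put
$$X_q=E[X\mid\mathcal F_q],\qquad \Lambda_\varphi(X)=\varphi(0)+\int\varphi+\int\varphi'(q)\,E|X-X_q|^2dq.$$
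The *lifted widths* of a nonempty closed set $T\subset S^{n-1}$ are
$$w_\varphi(T)=\sup\frac{2E\langle X,\int\varphi\,dW\rangle}{\Lambda_\varphi(X)},\qquad w_*(T)=\inf_\varphi w_\varphi(T).$$
The supremum is over all such filtered spaces and all $\mathcal F_1$-measurable $X$ with values in $T$. The profile $\varphi\equiv1$ gives $w(T)$, so $0\le w_*\le w$.

**Definition.** The *trapping dimension* $d(S)$ is the supremum of the numbers $d\in[0,n]$ for which $S$ carries a probability measure $\mu$ satisfying both conditions below.

**(a)** $\mu(B(x,r))\le 8^nr^d$ for every closed ball in $\mathbb R^n$.

**(b)** $w_*(T)\ge\sqrt d$ for every closed $T\subset S$ with $\mu(T)>1/n$.

### 3.1 Deterministic view

Fix $\beta\ge1$. For a finite nonzero measure $\mu$ on the sphere, write $|\mu|$ for its mass and put $V(z)=\beta^{-1}\log\int e^{\beta\langle x,z\rangle}d\mu$. For functions $\sigma$ and $\eta\ge0$ on $[0,1]$, define
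$$F_\mu(\sigma,\eta)=\frac1n\sup_uE\Big[V\Big(\sqrt n\int\sigma\,dW+n\int\eta u\,dq\Big)-\frac n2\int\eta|u|^2dq\Big].$$
The supremum is over all filtered spaces and all progressively measurable $u$ with $|u|\le1$.

The function $V$ is convex and 1-Lipschitz. Hence $F_\mu$ is convex in $(\sigma,\eta)$ and increasing in $\mu$, and
$$|F_\mu(\sigma,\eta)-F_\mu(\tilde\sigma,\tilde\eta)|\le\|\sigma-\tilde\sigma\|_2+\tfrac32\|\eta-\tilde\eta\|_1,\qquad F_\mu(0,0)=\frac{\log|\mu|}{\beta n}.\tag{2}$$

Set
$$\ell(\varphi)=\tfrac12\Big(1+\int\varphi-\int\varphi^2\Big),\qquad P_s(\varphi;\mu)=F_\mu(\sqrt s\,\varphi,s\varphi')-s\ell(\varphi).$$
For real $m>0$, also set
$$Q_\varphi(X)=\sqrt m\,E\Big\langle X,\int\varphi\,dW\Big\rangle-\frac m2\Lambda_\varphi(X).$$

If $|\mu|\le1$ and $\mu$ is supported in $T$, then
$$Q_\varphi(X)-\frac1\beta E\,\mathrm{KL}(\mu_1\|\mu)\ \le\ nP_{m/n}(\varphi;\mu)-\frac m2\int\varphi^2\ \le\ \sup_{X'\in T}Q_\varphi(X').\tag{3}$$
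On the left, $X$ need not be $\mathcal F_1$-measurable, and $\mu_1$ is its conditional law given $\mathcal F_1$. The supremum on the right has the same range as in the definition of $w_\varphi(T)$.

For the left inequality, take $u_q=X_q$ and use $V(z)\ge\langle X_1,z\rangle-\mathrm{KL}(\mu_1\|\mu)/\beta$. For the right one, use $V(z)\le\max_T\langle x,z\rangle$, let $X'$ be a maximizer, and note that $E[\langle X',u_q\rangle-|u_q|^2/2]\le E|X'_q|^2/2$.

The point of the next lemma is that $L$ and $K_1$ do not depend on $\beta$.

**Lemma 1.** *Given $\varepsilon\in(0,1)$ and $C_0\ge1$, there are $L,K_1$ such that the following holds for large $n$. Let $\varepsilon n\le m\le d-\varepsilon n$ and $d\le n$. Let $\mu$ be a probability measure with $\mu(B(x,r))\le C_0^nr^d$ for all balls. Let $T$ be closed, with $\mu(T)>2^{-n}$. Assume that every closed $T'\subset T$ with $\mu(T\setminus T')\le2^{-n}$ satisfies $w_\psi(T')\ge\sqrt d$ for all $\psi\in\mathcal P_L$.*

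*Then, for every $\beta\ge L$ and every $\varphi\in\mathcal P_\beta$,*
$$nP_{m/n}(\varphi;\mu|_T)-\frac m2\int\varphi^2\ge-\frac1\beta\Big(\frac m2\log\beta+K_1n\Big).\tag{4}$$
*In particular, $w_*(T)\ge\sqrt m$.*

*Proof.* Take $t_0$ large in terms of $\varepsilon,C_0$, and then $t_1$ much larger. Put $L=e^{t_1}$. For a number $t\in[t_0,t_1]$ chosen below, let $q_0=1-e^{-t}$ and $r=e^{-2t}$. Define
$$v(q)=1-q+1/\beta,\qquad\omega=\varphi v-1/\beta.$$
Concavity gives $\lambda\ge1+(1-q)\zeta\ge\zeta v$, that is, $\varphi'\le\varphi/v$. So $\omega$ is nonincreasing, with $\omega(0)\le2\varphi(0)$ and $\omega(1)=0$. We build a vector $X$ for (3) in two stages.

*Coarse stage.* The set $T'=\{x\in T:\mu(T\cap B(x,r))\ge r^{2n}\}$ is closed. An $r$-net of $T\setminus T'$ shows that $\mu(T\setminus T')\le(3/r)^nr^{2n}\le2^{-n}$.

The profile $\psi(q)=\varphi(q_0q)/\varphi(q_0)$ lies in $\mathcal P_L$, because $\zeta/\lambda\le1/v$. Take a near-optimizer for $w_\psi(T')$ and rescale time to $[0,q_0]$. This gives an $\mathcal F_{q_0}$-measurable $X^0\in T'$ with
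$$2E\Big\langle X^0,\int_0^{q_0}\varphi\,dW\Big\rangle\ge\sqrt{(d-1)q_0}\,\Lambda^0,\qquad\Lambda^0=\varphi(0)+\int_0^{q_0}\big(\varphi+\varphi'E|X^0-X_q^0|^2\big).$$
Since $(d-1)q_0\ge m(1+\varepsilon/2)$, it follows that
$$\sqrt m\,E\Big\langle X^0,\int_0^{q_0}\varphi\,dW\Big\rangle-\frac m2\Lambda^0\ge\frac{\varepsilon^2}{10}n\varphi(0).$$

Given $\mathcal F_{q_0}$, sample $X$ from the measure $\nu$ obtained by conditioning $\mu$ on $T\cap B(X^0,r)$. Replacing $X^0$ by $X$ in the last display costs at most $2nr\varphi(q_0)$. This is at most $2ne^{-t}\varphi(0)$, because $\lambda(q_0)\ge e^{-t}\lambda(0)$. So the coarse stage contributes at least $c_1n\varphi(0)$ to $Q_\varphi(X)$, where $c_1=\varepsilon^2/20$.

*Fine stage.* On $[q_0,1]$, observe $X$ as in (T4) with $b=\sqrt m/v$, and continue $W$ as the Brownian motion given there. Let $I(q)$ be the mutual information, conditional on $\mathcal F_{q_0}$. This interval contributes to $Q_\varphi(X)$ the amount
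$$\int_{q_0}^1\Big(\frac{m\varphi}v-\frac{m\varphi'}2\Big)E|X-X_q|^2dq-\frac m2\int_{q_0}^1\varphi\ \ge\ \int_{q_0}^1\varphi v\,dI-\frac m2\int_{q_0}^1\varphi.$$
Also $E\,\mathrm{KL}(\mu_1\|\mu|_T)\le I(1)+4tn$.

By time $q$ the observations determine $X+g/\sqrt s$, where $g$ is standard normal and $s=m(1/v(q)-1/v(q_0))$. The ball condition gives
$$\int e^{-s|x-y|^2}d\nu(x)\le(C_0e^{4t})^n(d/s)^{d/2}\qquad\text{for all }y.$$
The variational formula for relative entropy, with test function $-s|x-y|^2$, now yields
$$I(q)\ge\frac d2\log\frac sd-(1+\log C_0+4t)n.$$
Use this when $v(q)\le v(q_0)/2$, and use $I\ge0$ otherwise. For $t_0$ large we obtain
$$I(q)\ge\frac d2\log\frac{v(q_0)}{v(q)}-5tn.$$
Since $\omega$ decreases to zero, integration by parts gives
$$\int_{q_0}^1\omega\,dI\ge\frac d2\int_{q_0}^1\frac\omega v-5tn\,\omega(q_0).$$

Moreover $\int_{q_0}^1\varphi\le\int_{q_0}^1\omega/v+\beta^{-1}\log\beta$. By (3), the left side of (4) is therefore at least
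$$n\Big[c_1\varphi(0)+\frac\varepsilon2\int_{q_0}^1\frac\omega v-5t\,\omega(q_0)\Big]-\frac1\beta\Big(\frac m2\log\beta+4t_1n\Big).$$

*Choice of $t$.* If $5t\,\omega(1-e^{-t})\le c_1\varphi(0)$ for some $t\in[t_0,t_1]$, that $t$ makes the bracket nonnegative. Otherwise take $t=t_0$. Since $\beta\ge e^{t_1}$,
$$\int_{q_0}^1\frac\omega v\ge\frac12\int_{t_0}^{t_1}\omega(1-e^{-u})\,du\ge\frac{c_1}{10}\varphi(0)\log\frac{t_1}{t_0}.$$
On the other hand $5t_0\omega(q_0)\le10t_0\varphi(0)$. So the bracket is again nonnegative if $t_1$ is large. This proves (4) with $K_1=4t_1$.

Finally, fix $\varphi$ and let $\beta\to\infty$ in (3) and (4). We get $\sup_{X\in T}Q_\varphi(X)\ge0$, which means $w_\varphi(T)\ge\sqrt m$. ∎

### 3.2 Probabilistic view: soft constraints

For a matrix $G$, write $d\mu^G=e^{-\beta|Gx|^2/2}d\mu$. A *partition* of $\mu$ consists of its nonzero restrictions to the sets of a Borel partition.

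**Lemma 2.** *For $\beta\ge1$ and $\varepsilon>0$ there is $K$ such that, with probability $1-o(1)$, uniformly in $\mu$ and $m\le n$,*
$$\inf_{(\mu_i)}\max_i\inf_{\varphi\in\mathcal P_\beta}P_{m/n}(\varphi;\mu_i)-\varepsilon\ \le\ \frac{\log|\mu^A|}{\beta n}\ \le\ \inf_{\varphi\in\mathcal P_\beta}P_{m/n}(\varphi;\mu)+\varepsilon.$$
*The first infimum is over partitions of $\mu$ into at most $K$ pieces.*

*Proof.* We add the rows of $A$ in small blocks and show that a discretization of the expression on the left is almost conserved.

**Step 1: discretization.** We choose, in this order, a small $s_0$, a small $\kappa$, a large integer $k$ and a small $\delta$. Then $n\to\infty$. We adjust $\delta$ by a factor of at most 2 so that $\delta n$ is an integer.

Consider smooth profiles with $\zeta(0)=0$, $\zeta(1)=\beta$ and $\zeta'>0$ on $[0,1]$. They form a convex set: the endpoint conditions are affine in $\varphi$, and $\zeta'>0$ means $\varphi''>2\varphi'^2/\varphi$. Bounded monotone functions form a compact subset of $L^1$. Hence finitely many such profiles have a convex hull $\mathcal D$ that is $\kappa$-dense in $\mathcal P_\beta$ for the distance $\|\varphi'-\psi'\|_1$. We give the affine hull of $\mathcal D$ the $L^2$ norm.

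Constants $C$ depend only on $\beta$. Constants $C_{\mathcal D}$ may also depend on $s_0,\kappa,\mathcal D$. Constants $C_k$ may depend on all of these and on $k$.

Let $I_j=((j-1)/k,j/k]$ and $q_j=j/(k+1)\in I_j$. Identify $\theta=(\sigma_j,\eta_j)_{j\le k}$ with a pair of step functions, and put $\zeta_j=\eta_j/\sigma_j^2$. Call $\theta$ *admissible* if $0=\zeta_0<\zeta_1<\dots<\zeta_{k+1}=\beta$. Define
$$\theta(s,\varphi)=\big(\sqrt s\,\varphi(q_j),\ s\varphi'(q_j)\big)_{j\le k}.$$
For $s\in[s_0,1]$ and $\varphi\in\mathcal D$, these points have $\zeta_j=\zeta(q_j)$. They have a compact admissible neighbourhood on which $\zeta_{j+1}-\zeta_j\le C_{\mathcal D}/k$. Put
$$J_s(\varphi;\mu)=F_\mu(\theta(s,\varphi))-s\ell(\varphi)+\kappa\|\varphi\|_2^2,\qquad J_s(\mu)=\min_{\varphi\in\mathcal D}J_s(\varphi;\mu).$$
The first two terms are convex in $\varphi$. By (2), for $s\in[0,1]$,
$$\Big|J_s(\mu)-\inf_{\mathcal P_\beta}P_s(\cdot\,;\mu)\Big|\le C\kappa+\frac{C_{\mathcal D}}k,\qquad|J_s(\mu)-F_\mu(0,0)|\le5\sqrt s+\kappa.\tag{5}$$

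We will use the following elementary fact several times.

(★) If a differentiable convex function satisfies $f(z)\le f(0)+\langle v,z\rangle+ar$ for $|z|\le r$, then $|\nabla f(0)-v|\le a$.

**Step 2: the optimal control.** For admissible $\theta$, solve
$$\partial_qV+\frac n2\big(\sigma^2\Delta V+\eta|\nabla V|^2\big)=0,\qquad V(1,z)=V(z),$$
by the Cole–Hopf transform on each $I_j$. The solution is convex and 1-Lipschitz in $z$, with bounded higher derivatives. Itô's formula gives $nF_\mu(\theta)=V(0,0)$, which is smooth in $\theta$. The optimal control is $M_q=\nabla V(q,Z_q)$, where
$$dZ=\sqrt n\,\sigma\,dW+n\eta M\,dq,\qquad Z_0=0.$$

Write the increment of $Z$ on $I_j$ as $\sqrt{n/k}\,\sigma_jg_j$, and put $V_j=V(j/k,Z_{j/k})$. Given $\mathcal F_1$, sample $X$ with weights $e^{\beta\langle x,Z_1\rangle}d\mu$. Then $M_q=X_q$. By Girsanov's theorem, $(g,X)$ has the law (1) with $\mathcal E=\langle x,Z_1\rangle$. Moreover,
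$$D_j:=V_j-V_{j-1}=\frac{n\eta_j}2\int_{I_j}|M_q|^2dq+\sqrt n\,\sigma_j\int_{I_j}\langle M,dW\rangle.\tag{6}$$

Let $H_q=\nabla^2V(q,Z_q)$, and let $\rho(q)=E|M_q|^2$, a nondecreasing function. Differentiating the equation gives
$$dM=\sqrt n\,\sigma H\,dW,\qquad dH=-n\eta H^2dq+d(\text{martingale}),\qquad H_1=\beta\operatorname{Cov}(X\mid\mathcal F_1).$$
It follows that $H_q\succeq\zeta_1\operatorname{Cov}(X\mid\mathcal F_q)$ and $d\rho=n\sigma^2E\|H_q\|_{HS}^2dq$. Therefore
$$\int E\|\operatorname{Cov}(X\mid\mathcal F_q)\|_{HS}^2dq\le\frac{C_k}n,\qquad E\operatorname{tr}H_q=\beta(1-\rho(1))+\int_q^1\frac\eta{\sigma^2}\,d\rho.\tag{7}$$
Holding the optimal control fixed shows that the derivative of $F_\mu$ in direction $(\dot\sigma,\dot\eta)$ is
$$\int\sigma\dot\sigma\,E\operatorname{tr}H_q\,dq+\frac12\int\dot\eta\rho\,dq.\tag{8}$$

We also need to compare two systems. Let $\tilde\theta$ be admissible and let $d\tilde\mu=e^{\beta h}d\mu$, where $-\infty\le h\le0$. Put $y_j=1-\zeta_j/\tilde\zeta_j$ and
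$$U=h(X)+\sqrt{n/k}\sum_j(\tilde\sigma_j-\sigma_j)\langle g_j,X\rangle+\sum_jy_jD_j.$$
For $0<c\le\tilde\zeta_1$, with expectations under (1),
$$c^{-1}\log Ee^{cU}\le n\big(F_{\tilde\mu}(\tilde\theta)-F_\mu(\theta)\big)\le\beta^{-1}\log Ee^{\beta U}.\tag{9}$$
To see this, set $U_j=\tilde V_j-V_j+\sum_{i\le j}y_iD_i$, as a function of $g$. The conditional density of $g_j$ with respect to $\gamma$ is $e^{\zeta_jD_j}$, so
$$e^{\beta U_k}=E[e^{\beta U}\mid g],\qquad e^{\tilde\zeta_jU_{j-1}}=E[e^{\tilde\zeta_jU_j}\mid g_1,\dots,g_{j-1}].$$
The middle term of (9) is $U_0$. Jensen's inequality at each level gives both bounds.

**Step 3: splitting into regular pieces.** Fix $s\in[s_0,1]$ and $\theta=\theta(s,\varphi)$ with $\varphi\in\mathcal D$. Encode $\tilde\theta$ by $y=(\tilde\sigma-\sigma,(y_j))$, with norm
$$\|y\|=\|\tilde\sigma-\sigma\|_2+\sum_{j\le k}|y_j-y_{j+1}|,\qquad y_{k+1}=0.$$
Take $h=0$. Summation by parts gives $\sum y_jD_j=\sum(y_j-y_{j+1})(V_j-V_0)$. So for fixed $X=x$, the variable $U$ is $\sqrt n\|y\|$-Lipschitz in $g$. Itô's formula without drift gives $|E_\gamma V_j-V_0|\le\beta n/2$, so $|E_\gamma U|\le\beta n\|y\|/2$.

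By (1), the law of $g$ given $X=x$ satisfies (T1) with $a=2\beta\sqrt n$. Hence the linear form $l_x(y)=E[U\mid X=x]/n$ has norm at most $3\beta$, and
$$\beta^{-1}\log E[e^{\beta U}\mid X=x]\le n\,l_x(y)+\beta n\|y\|^2/2.$$
Partition the sphere by rounding $l_x$ to a $\delta^4/2$-net of the dual ball of radius $3\beta$. The number of pieces is bounded independently of $n$ and $\mu$. Apply (9) with $h=0$ on a piece and $h=-\infty$ elsewhere. For the piece $\mu_i$ with rounded form $l_i$, we get
$$F_{\mu_i}(\tilde\theta)\le F_\mu(\theta)+l_i(y)+\beta\|y\|^2/2+\delta^4/2\qquad(\|y\|\le1).\tag{10}$$

Do this at the minimizer $\varphi$ of $J_s(\cdot\,;\mu)$. Call a piece *regular at $\varphi$* if $J_s(\mu_i)\ge J_s(\mu)-\delta^4/2$. Split each other piece again, at its own minimizer, and continue. Stop splitting a piece when it is regular, or when it is *low*, meaning that its $J_s$ is at most $F_\mu(0,0)-8$ for the original $\mu$.

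By (5), the depth of this recursion is at most $28\delta^{-4}+1$. We obtain at most $K$ pieces, with $K$ independent of $n,s,\mu$. Again by (5), the heaviest piece has $J_s\ge F_\mu(0,0)-7$ for large $n$.

From now until Step 6, let $\mu$ denote a regular piece. It satisfies $J_s(\varphi;\mu)\le J_s(\mu)+\delta^4$. It also satisfies (10) with its own $F_\mu$ on both sides and error $\delta^4$. By (★), for $|\tilde\theta-\theta|\le1/C_k$ and $\|\psi-\varphi\|_2\le1/C_{\mathcal D}$,
$$0\le F_\mu(\tilde\theta)-F_\mu(\theta)-\nabla F_\mu(\theta)\cdot(\tilde\theta-\theta)\le C_k(|\tilde\theta-\theta|^2+\delta^4),\tag{11}$$
$$J_s(\psi;\mu)\le J_s(\varphi;\mu)+\langle\nabla J_s(\varphi;\mu),\psi-\varphi\rangle+C_{\mathcal D}(\|\psi-\varphi\|_2^2+\delta^4).\tag{12}$$
Here $\psi$ ranges over the affine hull of $\mathcal D$.

It is essential that the constant in (12) does not depend on $k$. Indeed, $\zeta_\psi(q)/q$ is smooth and positive in $(\psi,q)$ for $\psi$ near $\mathcal D$. So $\psi\mapsto1-\zeta_\varphi/\zeta_\psi$ is a smooth map into $C^1[0,1]$. Sampling is bounded from $C^1$ to the variation norm, uniformly in $k$.

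Applying (12) at $\varphi+\delta^2(\psi-\varphi)$ gives
$$\langle\nabla J_s(\varphi;\mu),\psi-\varphi\rangle\ge-C_{\mathcal D}\delta^2\qquad(\psi\in\mathcal D).\tag{13}$$

**Step 4: adding a block of rows.** Let $\rho$ belong to the regular system $(\mu,\theta)$. Put $r_j=k\int_{I_j}\rho$, with $r_0=0$ and $r_{k+1}=r_{k+2}=1$. Define
$$\lambda_r(q)=1+\sum_{j=0}^k(\zeta_{j+1}-\zeta_j)(1-\max(r_j,q)),\qquad\Xi=-\frac12\int\frac{dq}{\lambda_r},\qquad b=\Xi-\partial_sJ_s(\varphi;\mu).$$
Let $G$ have $\delta n$ Gaussian rows, and assume $s-\delta\ge s_0$. We claim that, with probability $1-o(1)$,
$$|J_{s-\delta}(\psi;\mu^G)-J_s(\psi;\mu)-\delta b|\le\delta(\epsilon_k+C_k\sqrt\delta)\quad\text{whenever }\|\psi-\varphi\|_2\le\sqrt\delta,\tag{14}$$
where $\epsilon_k\to0$ as $k\to\infty$ with $\mathcal D$ fixed.

*Overlaps concentrate.* Fix $\tilde\theta$ within $C_k\sqrt\delta$ of $\theta$. Let $\nu$ be $\mu$ tilted by the first $i$ rows of $G$. By (9) and Jensen's inequality, $\xi=F_\mu(\tilde\theta)-F_\nu(\tilde\theta)$ is nonnegative and has mean at most $\delta/2$.

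Apply (9) to the system $(\nu,\tilde\theta)$, changing only $\tilde\eta_j$, to $\tilde\eta_j/(1\mp\sqrt\delta)$. Then $U=\pm\sqrt\delta D_j$. Using $F_\nu\le F_\mu$, (8) and (11), we find, with $c=\tilde\zeta_1/2$,
$$\frac1{cn}\log Ee^{\pm c\sqrt\delta D_j}\le\pm\sqrt\delta\,\frac{\eta_jr_j}{2k}+C_k\delta+\xi.$$
The two signs together give
$$E\Big|\frac{D_j}n-\frac{\eta_jr_j}{2k}\Big|\le C_k\sqrt\delta+\xi/\sqrt\delta+o(1).$$
Let $a_j=k\int_{I_j}|M_q|^2dq$ in this system. Averaging over the rows and using (6), we get $E|a_j-r_j|\le C_k\sqrt\delta$ for large $n$.

Let $R_j$ be the inner product of two copies of $X$ that are conditionally independent given $\mathcal F_{j/k}$. Then $ER_j\ge Ea_j$ for $j\ge1$. For $j\le k-2$ and $q\in I_{j+1}$,
$$ER_j^2\le E\big\|E[XX^T\mid\mathcal F_q]\big\|_{HS}^2\le E|M_q|^4+3E\|\operatorname{Cov}(X\mid\mathcal F_q)\|_{HS},$$
and $|M_q|^2\le E[a_{j+2}\mid\mathcal F_q]$. Average over $q$ and use (7). For $j\ge k-1$ use $R_j^2\le1$ instead. In all cases,
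$$E(R_j-r_j)^2\le r_{j+2}^2-r_j^2+C_k\sqrt\delta.$$
The sum over $j$ telescopes, so
$$\sum_{j=0}^k(\tilde\zeta_{j+1}-\tilde\zeta_j)E(R_j-r_j)^2\le C_{\mathcal D}/k+C_k\sqrt\delta.\tag{15}$$

*One more row.* By (T5), a new row $a$ changes $nF_\nu(\tilde\theta)$ on average by $\beta^{-1}E\log\mathcal Z$. Here $\mathcal Z\in(0,1]$ is the cascade Gibbs average of $e^{-\beta\langle a,x\rangle^2/2}$. Its $l$-th moment is $E\det(I+\beta R)^{-1/2}$, where $R$ is the Gram matrix of $l$ samples.

Compare it with
$$\mathcal Z^0=\sum_\alpha v_\alpha E_{g'}\exp\Big(-\frac\beta2\Big(\sum_{j=1}^k\sqrt{r_j-r_{j-1}}\,g_j^\alpha+\sqrt{1-r_k}\,g'\Big)^2\Big),$$
built from scalar normals. Its moments are given by the same formula, with off-diagonal entries $r_{\alpha^i\wedge\alpha^{i'}}$. The determinant expression is Lipschitz on positive semidefinite matrices. By (T5), the two $l$-th moments therefore differ by at most $C(l,\beta)$ times the square root of the left side of (15).

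Jensen's inequality bounds both $E\log^2\mathcal Z$ and $E\log^2\mathcal Z^0$ by $\beta^2$. Replacing $\log z$ by $\log\max(z,\tau)$ thus costs at most $\beta^2/|\log\tau|$. The truncated function can be approximated uniformly on $[0,1]$ by polynomials. Hence
$$|E\log\mathcal Z-E\log\mathcal Z^0|\le\epsilon_k+C_k\sqrt\delta,\qquad\epsilon_k\to0.$$

The recursion in (T5) for $\mathcal Z^0$ is explicit, because
$$\zeta^{-1}\log Ee^{-\zeta(z+\sqrt\tau g)^2/(2\lambda)}=-\frac{z^2}{2(\lambda+\zeta\tau)}-\frac12\int_0^\tau\frac{du}{\lambda+\zeta u}.$$
It gives $\beta^{-1}E\log\mathcal Z^0=\Xi+O(C_k\sqrt\delta)$. Summing over the rows of $G$,
$$|EF_{\mu^G}(\tilde\theta)-F_\mu(\tilde\theta)-\delta\Xi|\le\delta(\epsilon_k+C_k\sqrt\delta).$$

The gradient of $F_{\mu^G}$ in $G$ has norm at most $\|G\|_{op}/n$, so its variance is $O(1/n)$ by the Gaussian Poincaré inequality. By (2) and a finite net, the last estimate holds without the expectation, simultaneously in $\tilde\theta$, with probability $1-o(1)$.

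Finally, (11) and (★) give $|\nabla F_\mu(\tilde\theta)-\nabla F_\mu(\theta)|\le C_k\sqrt\delta$. So replacing $s$ by $s-\delta$ changes $J_s(\psi;\mu)$ by $-\delta\,\partial_sJ_s(\varphi;\mu)+O(C_k\delta^{3/2})$. This proves (14).

**Step 5: the drift $b$ is small.** Put $e(q)=\rho(q)-q$ and $\bar e(q)=\int_q^1e\,d\zeta$. Integration by parts in (7) gives
$$E\operatorname{tr}H_q=\lambda-1-\zeta e-\bar e+O(C_{\mathcal D}/k).$$
Substitute this in (8). For $\chi=\psi-\varphi$ with $\psi\in\mathcal D$, we obtain, up to errors $O(C_{\mathcal D}/k)$,
$$\partial_sJ_s=-\frac12\int\varphi-\frac12\int\varphi^2\bar e,\qquad\langle\nabla J_s,\chi\rangle=s\mathcal L(\chi)+2\kappa\int\varphi\chi,$$
where
$$\mathcal L(\chi)=\frac12\int\chi'e-\int\varphi\chi(\zeta e+\bar e).$$

We have $\lambda(q)=1+\int(1-\max(u,q))\,d\zeta(u)$. Since $\rho$ is monotone, $|\lambda_r-\lambda|\le\int|e|\,d\zeta+C_{\mathcal D}/k$. Therefore
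$$|b|\le\int|e|\,d\zeta+C_{\mathcal D}/k.$$
By (13) and the density of $\mathcal D$,
$$\mathcal L(\psi-\varphi)\ge-\varepsilon_1\quad\text{for all }\psi\in\mathcal P_\beta,\qquad\varepsilon_1=C\kappa/s_0+C_{\mathcal D}(1/k+\delta^2).$$

To choose a test profile, put $a=\frac14(1+\beta)^{-3}$ and
$$h(q)=\int\big(\max(u+ae(u),q)-\max(u,q)\big)\,d\zeta(u).$$
For $0\le\tau\le1$, the function $\psi=1/(\lambda-\tau h)$ lies in $\mathcal P_\beta$, and $\psi-\varphi=\tau\varphi^2h+O(C\tau^2)$ in Lipschitz norm. Taking $\tau=\sqrt{\varepsilon_1}$ gives
$$-C\sqrt{\varepsilon_1}\le\mathcal L(\varphi^2h)=\frac12\int\varphi^2h'e-\int\varphi^3h\bar e.$$

Between $u$ and $u+ae(u)$, monotonicity of $\rho$ forces $e$ to have the sign of $e(u)$ and size at least $(1-a)|e(u)|$. Hence
$$\int\varphi^2h'e=-\int\!\!\int_u^{u+ae(u)}\varphi^2e\,dq\,d\zeta(u)\le-\frac{a(1-a)}{(1+\beta)^2}\int e^2d\zeta.$$
Also $\|h-a\bar e\|_1=\frac{a^2}2\int e^2d\zeta$ and $|\bar e|\le\beta$, so
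$$-\int\varphi^3h\bar e\le\frac{\beta a^2}2\int e^2d\zeta.$$
By the choice of $a$, these bounds give $\int e^2d\zeta\le C\sqrt{\varepsilon_1}$. Thus
$$|b|\le b_0:=C\varepsilon_1^{1/4}+C_{\mathcal D}/k.$$

**Step 6: conservation.** Let $\mathcal J_s(\mu)$ be the infimum of $\max_iJ_s(\mu_i)$ over partitions into at most $K$ pieces. It does not increase when $\mu$ is restricted.

Let $\mu$ be regular at $\varphi$. Suppose that a measure $\nu$ and numbers $s'\in[s_0,1]$, $z$ and $\tau\in[\delta^2,\delta]$ satisfy
$$|J_{s'}(\psi;\nu)-J_s(\psi;\mu)-z|\le\tau\quad\text{whenever }\|\psi-\varphi\|_2\le\sqrt\delta.$$
Then, for large $n$,
$$J_s(\mu)+z-C_{\mathcal D}\tau\le\mathcal J_{s'}(\nu)\le J_{s'}(\nu)\le J_s(\mu)+z+2\tau.\tag{16}$$

Only the first inequality needs proof. In any partition of $\nu$ into at most $K$ pieces, some piece $\nu_i$ has probability at least $1/K$ under (1) at $\theta(s',\varphi)$. By (9), $J_{s'}(\varphi;\nu_i)\ge J_{s'}(\varphi;\nu)-o(1)$. Also $J_{s'}(\cdot\,;\nu_i)\le J_{s'}(\cdot\,;\nu)$ everywhere. So (12) and (★), at radius $\sqrt\tau$, put $\nabla J_{s'}(\varphi;\nu_i)$ within $C_{\mathcal D}\sqrt\tau$ of $\nabla J_s(\varphi;\mu)$. Strong convexity and (13) then give, for $\psi\in\mathcal D$,
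$$J_{s'}(\psi;\nu_i)-J_{s'}(\varphi;\nu_i)\ge-C_{\mathcal D}\delta^2-C_{\mathcal D}\sqrt\tau\|\psi-\varphi\|_2+\kappa\|\psi-\varphi\|_2^2\ge-C_{\mathcal D}\tau.$$
This proves (16).

Now let $\mu$ be arbitrary, and take the partition $(\mu_i)$ from Step 3. The maximum of $J_s(\mu_i)$ is attained at a regular piece. Applying (16) with $\nu=\mu_i$ shows that this maximum is within $C_{\mathcal D}\delta^2$ of $\mathcal J_s(\mu)$.

Apply (14) and (16) to every regular piece, with $\nu=\mu_i^G$. Low pieces cannot become maximal, since $J_{s-\delta}(\mu_i^G)\le J_s(\mu_i)+C_{\mathcal D}\delta$. With probability $1-o(1)$, we conclude that
$$|\mathcal J_{s-\delta}(\mu^G)-\mathcal J_s(\mu)|\le\delta\big(b_0+C_{\mathcal D}\epsilon_k+C_k\sqrt\delta\big).$$

Start at $s=m/n$ and iterate, conditionally on the earlier rows, until $s<2s_0$. There are at most $1/\delta$ steps. By Jensen's inequality, the remaining rows change $(\beta n)^{-1}\log(\text{mass})$ by at most $2s_0$, with probability $1-o(1)$. Use (5) at both ends. The total error is at most
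$$C(\sqrt{s_0}+\kappa)+b_0+C_{\mathcal D}(\epsilon_k+1/k)+C_k\sqrt\delta+o(1).$$
Our order of choosing the parameters makes this smaller than $\varepsilon$. ∎

### 3.3 Probabilistic view: exact constraints

We first show that a small lifted width forces escape.

**Lemma 3.** *Given $\varepsilon\in(0,1)$ and $L$, there is $c>0$ such that the following holds for large $n$. If $m\le n$, $\varphi\in\mathcal P_L$ and $w_\varphi(T)^2\le m-\varepsilon n$, then $P(Y\cap T\ne\emptyset)\le e^{-cn}$.*

*Proof.* Put $a=\varepsilon/(4(1+L))$. Since $\Lambda_\varphi\ge2/(1+L)$, every $X\in T$ has $Q_\varphi(X)\le-2an$.

For $\beta\ge L/a$, let $\psi=\max(a\varphi,\,1/(1+\beta(1-q)))$, which lies in $\mathcal P_\beta$. Then $\psi\ge a\varphi$, $\psi'\ge a\varphi'$ and $\|\psi-a\varphi\|_2\le\beta^{-1/2}$. By (3), every probability measure $\mu$ on $T$ satisfies
$$P_{m/n}(\psi;\mu)\le-a^2+2\beta^{-1/2}.$$

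Take $\mu$ uniform on a $1/\beta$-net of $T$ with at most $(3\beta)^n$ points. For large fixed $\beta$, Lemma 2 gives $|Ax|\ge a\sqrt n$ on the whole net, with probability $1-o(1)$. Also $\|A\|_{op}\le3\sqrt n$ with probability $1-o(1)$. So the median of $\min_T|Ax|$ is at least $a\sqrt n/2$. This minimum is 1-Lipschitz in $A$, and Gaussian concentration finishes the proof. ∎

The next lemma turns an intersection probability that is not too small into one close to 1.

**Lemma 4.** *There is an absolute constant $c>0$ such that*
$$1-p_m\le e^{-c(m_*-m)^2/n}\quad(m\le m_*),\qquad p_m\le e^{-c(m-m_*-1)^2/n}\quad(m_*<m\le n).$$

*Proof.* Let $f(A)$ be the indicator that $\ker A$ meets $S$. For $u\in S^{m-1}$, let $\Pi_u$ be conditional expectation given $(I-uu^T)A$. The indicator that the kernel of this matrix meets $S$ has mean $p_{m-1}$, and it dominates both $f$ and $\Pi_uf$. Hence
$$\langle f,(I-\Pi_u)f\rangle=E[(1-f)\Pi_uf]\le p_{m-1}-p_m.$$

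View the $j$-th chaos as a subspace of $(\mathbb R^m\otimes\mathbb R^n)^{\otimes j}$. There $\Pi_u$ is the projection onto the kernel of $N_u=\sum_{i\le j}(uu^T)_i$. For uniform $u$ we have $EN_u=yI$, where $y=j/m$.

In terms of matrix units, put $\mathsf S=\sum e_{ab}\otimes e_{ba}$ and $\mathsf K=\sum e_{ab}\otimes e_{ab}$. Then
$$E(uu^T\otimes uu^T)=\frac{I+\mathsf S+\mathsf K}{m(m+2)},$$
$$0\preceq-\frac12\sum_{a,b}\Big(\sum_i(e_{ab}-e_{ba})_i\Big)^2=j(m-1)I+\sum_{i\ne l}(\mathsf S-\mathsf K)_{il}.$$
As $\mathsf S\preceq I$, these give $EN_u^2\preceq(2y+3y^2)I$. Now use $I-\Pi_u\succeq2tN_u-t^2N_u^2$ with $t=1/(2+3y)$. It yields
$$E(I-\Pi_u)\succeq\frac y{2+3y}I\succeq\frac15\big(1-(1-1/n)^j\big)I.$$

Summing over $j$, we see that $5(p_{m-1}-p_m)\ge P(f(A)=1,f(A')=0)$, where $A'$ has correlation $1-1/n$ with $A$. Put $a_m=\Phi^{-1}(p_m)$. If $|a_m|\le\sqrt n$, then (T3) gives $p_{m-1}-p_m\ge c\,\Phi'(a_m)/\sqrt n$. The density $\Phi'$ varies by a bounded factor on $[a_m,a_m+n^{-1/2}]$, so $a_{m-1}\ge a_m+c'/\sqrt n$.

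Both bounds follow by summing these increments, since $a_m$ is monotone and $a_{m_*}\ge0>a_{m_*+1}$. ∎

We can now pass from soft constraints to exact ones.

**Lemma 5.** *Given $\varepsilon\in(0,1)$ and $C_0\ge1$, take $L$ from Lemma 1, and let $n$ be large. Let $d\le n$. Suppose $S$ carries a probability measure with $\mu(B(x,r))\le C_0^nr^d$ for all balls. Suppose also that $w_\varphi(T)\ge\sqrt d$ for all $\varphi\in\mathcal P_L$ and all closed $T$ with $\mu(T)>1/n$. Then $m_*\ge d-3\varepsilon n$.*

*Proof.* We may assume $d\ge3\varepsilon n$. Put $m=\lfloor d-\varepsilon n\rfloor$.

Every partition into at most $K$ pieces has a piece containing a closed set of measure at least $1/(2K)$. Lemma 1 applies to that set for large $n$. So for each fixed $\beta\ge L$, Lemma 2 with error $1/\beta$ gives
$$P\big((1+\beta)^{m/2}|\mu^A|\ge e^{-(K_1+1)n}\big)\ge1/2.\tag{17}$$

Let $A_t$ be an $m\times n$ matrix of independent Brownian motions, and consider the martingale
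$$Z_t=(1-t)^{-m/2}\int\exp\Big(-\frac{|A_tx|^2}{2(1-t)}\Big)d\mu(x),\qquad0\le t<1.$$
A Gaussian integral gives
$$EZ_t^2=\Gamma(t):=\iint(1-t^2\langle x,y\rangle^2)^{-m/2}d\mu(x)\,d\mu(y).$$
The power series of $\Gamma$ has nonnegative coefficients.

Fix $0<a<\varepsilon/3$ and put $N=\lceil an\rceil$. Apply Cauchy's estimate to the integrand on the disc of radius $(1-|\langle x,y\rangle|)/2$ about $t=1$. For $j\le N$ it gives
$$\frac{\Gamma^{(j)}(1-)}{j!}\le\sum_\pm\iint\Big(\frac2{|x\pm y|}\Big)^{m+2j}d\mu\,d\mu\le(4C_0)^n.\tag{18}$$
The last step uses the ball condition and $m+2N\le d-1$.

In particular, $Z_t$ converges almost surely and in $L^2$ to a limit $Z_1\ge0$. If $\ker A_1$ misses the compact set $S$, then $|A_tx|$ stays bounded away from zero on $S$ as $t\to1$, and so $Z_1=0$. Thus $p_m\ge P(Z_1>0)$.

Take $t=\beta/(1+\beta)$, so that $Z_t$ has the law of the variable in (17). Given the past $\mathcal F_t$, expand $Z_1=\sum_jZ^{(j)}$ in the Wiener chaoses of the later increments. Take a second Brownian matrix that agrees with the first up to time $t$, and whose later increments have correlation $z$ with it. Mehler's formula and the same Gaussian integral give
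$$\sum_jz^jE(Z^{(j)})^2=\Gamma(t+z(1-t)).$$
By Taylor's theorem and (18), the remainder $R=\sum_{j\ge N}Z^{(j)}$ satisfies
$$ER^2\le(4C_0)^n\beta^{-N}.$$

Because $K_1$ does not depend on $\beta$, we can fix $\beta\ge L$ so large that $ER^2\le\frac14e^{-2(K_1+1)n}$. By (17) and Markov's inequality, $E[R^2\mid\mathcal F_t]\le Z_t^2$ with probability at least $1/4$.

On that event, take all norms conditionally on $\mathcal F_t$. Since $\|Z_1\|_1=Z_t$, (T2) gives
$$\|Z_1\|_2\le3^N\|Z_1-R\|_1+\|R\|_2\le3^{N+1}Z_t.$$
By Cauchy–Schwarz, $P(Z_1>0\mid\mathcal F_t)\ge9^{-N-1}$ there. Hence $p_m\ge9^{-N-1}/4$.

Choose $a$ to be a small absolute multiple of $\varepsilon^2$. Then Lemma 4 forces $m_*\ge m-\varepsilon n\ge d-3\varepsilon n$. ∎

The main result follows.

**Theorem 3** (Trapped in an arbitrary mesh). *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there is $n_0(\varepsilon)$ such that, for all $n\ge n_0(\varepsilon)$, all nonempty compact $S\subset S^{n-1}$ and all $m\le n$:*

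1. *If $m\le d(S)-\varepsilon n$, then $P(Y\cap S\ne\emptyset)\ge1-e^{-c\varepsilon^2n}$.*
2. *If $m\ge d(S)+\varepsilon n$, then $P(Y\cap S=\emptyset)\ge1-e^{-c\varepsilon^2n}$.*

*Proof.* By Lemma 4, it is enough to show that $|m_*-d(S)|\le3\varepsilon n$ for every fixed $\varepsilon\in(0,1)$ and large $n$. Lemma 5 with $C_0=8$ gives $m_*\ge d(S)-3\varepsilon n$.

For the other inequality, assume $m_*>3\varepsilon n$, and let $Y$ have codimension $m=m_*$. Note that $m<n$. Let $\mu$ be the law of the lexicographically first point of $Y\cap S$, conditioned on this set being nonempty. Then, for closed $T$,
$$\mu(T)\le2P(Y\cap S\cap T\ne\emptyset).$$

For a unit vector $x$, the variable $\operatorname{dist}(x,Y)^2$ has the law of $\chi_m^2/(\chi_m^2+\chi_{n-m}^2)$, with independent chi-squares. Moreover,
$$P(\chi_m^2\le t\chi_{n-m}^2)\le Ee^{\chi_{n-m}^2/4-\chi_m^2/(4t)}\le2^{n/2}t^{m/2}.$$
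Hence $P(\operatorname{dist}(x,Y)\le r)\le2^nr^m$. Indeed, take $t=2r^2$ if $r^2\le1/2$; otherwise the bound is trivial. A ball of radius $r$ that meets $S$ lies in a ball of radius $2r$ centred in $S$. So $\mu$ satisfies (a) for every exponent up to $m_*$.

Take $L$ from Lemma 1 with $C_0=8$. Let $T$ be closed with $\mu(T)>1/n$. Every closed $T'\subset T$ with $\mu(T\setminus T')\le2^{-n}$ is met by $Y$ with probability at least $1/(4n)$. By Lemma 3, $w_\varphi(T')^2>m_*-\varepsilon n$ for all $\varphi\in\mathcal P_L$.

Lemma 1 now gives $w_*(T)^2\ge m_*-2\varepsilon n$. So $\mu$ also satisfies (b) with $d=m_*-2\varepsilon n$, and $d(S)\ge m_*-2\varepsilon n$. ∎

### 3.4 An alternative formulation

A measure certifies trapping. Escape can be certified by a cover.

**Theorem 4.** *Fix $d\in[0,n]$. No probability measure on $S$ satisfies (a) and (b) if and only if there are finitely many balls $B(x_i,r_i)$, closed sets $T_j\subset S$ with $w_*(T_j)<\sqrt d$, and weights $a_i,b_j\ge0$ such that*
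$$\sum_ia_i1_{B(x_i,r_i)}+\sum_jb_j1_{T_j}\ge1\ \text{ on }S,\qquad8^n\sum_ia_ir_i^d+\frac1n\sum_jb_j<1.$$

*Proof.* Integrating such a cover against a measure that satisfies (a) and (b) gives a contradiction.

Conversely, (a) is equivalent to the same condition for open balls. Each $w_\varphi$ is continuous in the Hausdorff distance. So (b) is equivalent to requiring $\mu(U)\le1/n$ for all relatively open $U$ with $w_*(\overline U)<\sqrt d$. These constraints are weakly closed. If they are inconsistent, compactness gives a finite inconsistent subfamily. Under that subfamily, the largest possible mass of a nonnegative measure is less than 1. Linear programming duality supplies the weights. ∎

### 3.5 Comments

1. Taking $T=S$ in (b) gives $d(S)\le w_*(S)^2\le w(S)^2$. So the escape half of Theorem 3 contains Gordon's threshold in the linear regime. Condition (a) also gives $d(S)\le\dim_HS$.
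2. Theorem 3 gives a criterion for the question in [19] of which sets trap subspaces up to Gordon's threshold. A sequence of compact sets does so exactly when $d(S)=w(S)^2-o(n)$.
3. We obtain no useful rate for the $o(n)$ term, and the theorem does not resolve thresholds of smaller order than $n$. For convex cones, the results of [1, 9, 12] remain more precise.

## 4 Discussion: how the criterion is used

### 4.1 Homogeneous sets

For orbits, the optimization over measures disappears.

**Theorem 5.** *If $S$ is an orbit of a closed subgroup of $O(n)$, then $m_*=w_*(S)^2+o(n)$, uniformly over all such $S$.*

*Proof.* The upper bound follows from Theorem 3 and Comment 1. For the lower bound, we check the hypotheses of Lemma 5 for the invariant probability measure $\mu$. Put $m=w_*(S)^2$, which we may assume is positive.

*Balls.* Suppose $M$ balls of radius $\rho\le1$, centred in $S$, cover $S$. Take $\beta=\rho^{-2}$, $\varphi=1/(1+\beta(1-q))$ and $Z=\sqrt m\int\varphi\,dW$. The coordinates of $Z$ have variance $m/(1+\beta)$. We have
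$$\frac m2\Big(1+\frac{\log(1+\beta)}\beta\Big)\le\sup_{X\in S}\Big[E\langle X,Z\rangle+\frac m2\int\varphi'E|X_q|^2\Big]\le\frac1\beta\log Ee^{\beta\max_S\langle x,Z\rangle}.$$
The first inequality says that $w_\varphi(S)\ge\sqrt m$. The second is the entropy inequality for the Girsanov drift $\sqrt m\,\beta\varphi X_q$, since $\varphi'=\beta\varphi^2$.

On the ball with centre $x_0$, we have $\langle x,Z\rangle\le|\langle x_0,Z\rangle|+\rho|Z_{x_0^\perp}|$. So the last expectation is at most $2Me^{\beta m/2+3n/2}$, and therefore $2M\ge\rho^{-m}e^{-3n/2}$.

Balls of equal radius centred in $S$ have equal measure. Taking a maximal packing by balls of radius $2r$, and $\rho=4r$, gives $\mu(B(x,r))\le40^nr^m$ for $r\le1/4$. For larger $r$ this bound is trivial.

*Widths.* Let $\mu(T)>1/n$, let $\varphi\in\mathcal P_L$, and let $(X,W)$ be a competitor for $w_\varphi(S)$. Rotate both by an independent Haar element $U$ of the group, revealed at time zero. The event $UX\in T$ has probability $\mu(T)$ and is independent of the original variables.

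Condition on this event. By Girsanov's theorem in its entropy form [8], $UW$ becomes a Brownian motion plus a drift $b$ with $E\int|b|^2\le2\log n$. The means of $\langle UX,\int\varphi\,d(UW)\rangle$ and $|UX-UX_q|^2$ are unchanged. Replacing $UX_q$ by the new conditional mean can only lower the second of these. Hence
$$w_\varphi(T)\ge w_\varphi(S)-(1+L)\sqrt{2\log n}.$$
Lemma 5 now applies with $C_0=40$ and $d=m-\varepsilon n$, whenever this $d$ is positive. ∎

### 4.2 Examples

Theorem 5 applies to $S=\{R/\sqrt k:R\in O(k)\}$, with $n=k^2$. It gives a variational formula, accurate to $o(k^2)$, for the number of random homogeneous linear equations that an orthogonal matrix can satisfy exactly. It applies in the same way to vectors in $\mathbb C^{n/2}$ whose coordinates have equal modulus, under real equations.

For a non-homogeneous example, let $S$ be the union of a small cap and a fine finite net of the sphere. Both $w(S)^2$ and $\dim_HS$ are close to $n$, so neither predicts the threshold. For $d>0$, condition (a) forbids atoms. Hence $d(S)$ equals the trapping dimension of the cap, as it should.

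## 5 Conclusion

We have located the transition between trapping and escape, up to $o(n)$, for every compact subset of the sphere. Two conditions on a single measure replace the duality assumption of [19]: small balls must have small mass, and sets of substantial mass must have large lifted width. It remains open to find the true size of the error and to obtain a version with error $o(m_*)$ when $m_*$ is much smaller than $n$.
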